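# Oversquashing Without Bottlenecks: Finite-Precision Aggregation on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishayev, Sverdlov, Amir and Dym showed that Message Passing Neural Networks (MPNNs) can suffer from oversquashing at radius two, when all traffic crosses indistinguishable central nodes. We show that no bottleneck is needed. We study label transfer on Erdős–Rényi graphs with $N$ nodes and average degree $\Delta$. Our MPNNs combine receiver-independent messages by a commutative, associative operation in finite precision, as in exact sum, mean or max aggregation. They have unique identifiers and arbitrary update functions, and are fixed before the graph is drawn. Let $B$ be the number of bits a node aggregates over all layers.

At any depth, beating random guessing by a constant margin requires $B\ge\Delta^{1/3-o(1)}$ when $\Delta\le N^{3/8}$, and $B\ge N^{1/13-o(1)}$ on the uniformly random graph. This holds even if every source is joined to its target by an edge, and even with virtual nodes that broadcast $o(N)$ bits. For sum or mean aggregation of fixed depth $L$, with $N\gg(2\Delta)^{2L}$, transfer between adjacent nodes costs between order $\Delta/\log\Delta$ and order $\Delta$ bits. In contrast, attention along edges needs only $O(\log N)$ features, both for adjacent pairs and on the uniformly random graph.

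## 1 Introduction

Oversquashing was introduced to explain why MPNNs fail on long-range tasks [2]. It is usually diagnosed by measuring the connectivity of the graph and treated by adding edges. Mishayev et al. [1] challenged this picture with the *Two-Radius problem*, in which $n$ sources pass labels to $n$ targets through a layer of central nodes. The task has radius two, yet the required feature dimension grows with $n$. They concluded that oversquashing comprises two mechanisms, bottlenecks and vanishing gradients, and asked for better measures of the first.

Their graphs are very special. All central nodes have the same neighborhood, so together they carry no more information than one node. This leaves open whether short-range oversquashing is a feature of constructed examples or of typical graphs. Their experiments contain a hint: the central nodes are given distinct identifiers, and GCN still gains nothing from having more of them. Indeed, all central nodes still receive the same sum. This suggests looking at the aggregation rather than the topology.

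We prove that aggregation alone causes oversquashing on random graphs, where neighborhoods differ and there is no narrow cut between sources and targets. We call this mechanism *interference*. A short aggregate of many messages is almost unchanged in distribution when one more typical message is added. The difficulty is to show that later layers cannot undo this, since nodes may learn about their neighbors, send requests and coordinate who speaks.

For finite-precision MPNNs with receiver-independent messages and commutative, associative aggregation, we show the following.

- At any depth, label transfer on a random graph requires a number of aggregated bits polynomial in the average degree (Theorem 1). Virtual nodes with $o(N)$ bits of state do not help (Corollary 3).
- For sum or mean aggregation of fixed depth on sufficiently large graphs, transfer between *adjacent* nodes costs $\Delta$ bits, up to a logarithmic factor (Theorem 2).
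- One or two layers of attention along edges, of logarithmic dimension, handle adjacent pairs and the uniformly random graph (Proposition 4).

### 1.1 Related Work

**Connectivity and sensitivity.** Curvature [3], effective resistance [4] and direct Jacobian estimates [5] bound the sensitivity of a network with bounded weights. Our bounds allow arbitrary update functions.

**Capacity lower bounds.** The bounds of [1, 2], Loukas [6], Rohatgi et al. [7] and Marcoccia [8] count the bits that cross a small cut, possibly after merging equivalent nodes. This gives nothing when each source has its own edge to its target. We are not aware of an earlier polynomial width bound for label transfer on random graphs with arbitrary updates and depth.

**Receiver-dependent messages.** Brody et al. [9] use a lookup task on a complete bipartite graph to compare forms of attention. Grohe and Rosenbluth [10] compare the expressivity of receiver-independent and receiver-dependent messages. Altabaa et al. [11] separate uniform from content-dependent attention in causal transformers, where the aggregate cannot react to the query. Laha et al. [12] separate attention from Lipschitz, bounded-weight graph convolution on geometric graphs with random noise edges.

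**Communication networks.** Interference is a classical subject in additive and beeping networks [13, 14]. The intuition that an unknown channel wastes many antennas is due to Marzetta and Hochwald [15]. Celentano et al. [16] bound the estimation error of first-order methods with a Gaussian matrix and a fixed number of iterations.

**Proof techniques.** Our notion of absorption is a form of the indistinguishability used in differential privacy [17]. We use the Bernoulli part decomposition [18] and Clarkson-type sampling [19]. The cloning of sources in Theorem 1 is in the spirit of Zykov symmetrization.

### 1.2 Notation and Preliminaries

The node set $V$ consists of sources $s_1,\dots,s_n$ and targets $t_1,\dots,t_n$, and $N=2n$. Each node knows its role and its identifier. Source $s_i$ also holds a label $\ell_i\in\{0,1\}$. Logarithms are natural unless a base is shown.

An *isotropic MPNN* of depth $L$ has a finite commutative monoid $(M_j,+,0)$ for each layer $j$. Node $v$ sends $x_v^j$ and receives $y_v^j$, where
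$$
x_v^j=f_v^j(y_v^1,\dots,y_v^{j-1})\in M_j,\qquad y_v^j=\sum_{u\in\mathcal N_v}x_u^j .
$$
The functions $f_v^j$ are arbitrary, and may depend on $v$ and on its label. A target predicts a bit from its identifier and everything it has received. The network has *budget* $B$ if $\sum_j\log_2|M_j|\le B$. It is *additive* if every $M_j$ is a group.

For example, summing $d_j$ fixed-point coordinates in $b$-bit accumulators is additive, with $B=b\sum_jd_j$. This is the quantity bounded in [1, Theorem 2]. Exact summation of $b$-bit messages needs $\log_2N$ more bits per coordinate. Mean aggregation needs one more coordinate to count neighbors, and GCN normalization needs a preliminary layer to compute degrees. Coordinatewise max is a monoid operation. The model therefore covers GCN, GIN and GraphSAGE with mean or max pooling, provided that sums are accumulated exactly. Random features independent of the instance are covered by conditioning on them.

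Put $M=M_1\times\dots\times M_L$. We call $x_v\in M$ the *message* of $v$ and $y_v\in M$ its *view*, and write $x_v=f_v(y_v)$. The map $f_v$ is *causal*: coordinate $j$ of its output depends only on earlier coordinates of its input. Systems such as $y_v=\sum_{u\in\mathcal N_v}f_u(y_u)$ have a unique solution, found one coordinate at a time.

## 2 Oversquashing on Random Graphs

Fix a *base graph* $G_0$ on $V$. Let $\mathcal G(G_0,p)$ be obtained by adding every other edge independently with probability $p$, and set $\Delta=pN$. Edges carry no types. The labels are independent fair bits. The *accuracy* of a network is the fraction of indices $i$ for which $t_i$ predicts $\ell_i$. The network may depend on $G_0$ and $p$.

Two cases are of particular interest.

- In the **Random Two-Radius problem**, $G_0$ is empty and $p=1/2$. The graph is uniformly random, and has diameter two with high probability.
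- In the **One-Radius problem**, $G_0$ is the matching $\{s_it_i\}$. Each target only has to read the label of a neighbor whose identifier it knows.

### 2.1 A Lower Bound at Every Depth

**Theorem 1.** *For every $\gamma\in(0,1/2)$ and $d_0\ge0$ there are $c,\Delta_0>0$ with the following property. Let $G_0$ have maximum degree at most $d_0$, let $\Delta_0\le\Delta\le N/2$, and let*
$$
B\le c\,\min\left\{\Big(\frac{\Delta}{\log\Delta}\Big)^{1/3},\ \Big(\frac{N^2}{\Delta\log^3\Delta}\Big)^{1/13}\right\}. \tag{1}
$$
*Then every isotropic MPNN with budget $B$, of any depth, reaches accuracy $1/2+\gamma$ on $\mathcal G(G_0,p)$ with probability at most $e^{-\gamma^2n/4}$.*

The first term is the smaller one when $\Delta\le N^{3/8}$. For the Random Two-Radius problem the bound is $N^{1/13-o(1)}$.

*Proof idea.* In every run there is a small set of nodes whose messages drown out each remaining message. We take a union bound over this set and its messages. Its random edges then supply independent noise to all other nodes. Under this noise, a group of sources interacts essentially only through the sum of its messages. As a result, the sources can be randomly deleted and duplicated at little cost in the likelihood of the targets' views. Repeating this deletes most sources, whose labels can then only be guessed. See Appendix A.2. ∎

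### 2.2 A Nearly Tight Bound for the One-Radius Problem

For shallow additive networks we obtain the correct exponent.

**Theorem 2.** *For every $\gamma\in(0,1/2)$ there is $c>0$ such that the following holds for the One-Radius problem with $\Delta\ge2$.*

*(a) If $(2\Delta)^{2L}\le cN$ and $B\le c\Delta/(L\log\Delta)$, then every additive MPNN of depth $L$ and budget $B$ has expected accuracy at most $1/2+\gamma$.*

*(b) Some additive MPNN of depth one and budget $\lceil\Delta/\gamma\rceil$ has expected accuracy at least $1-\gamma$.*

Thus, at fixed depth, reading one designated neighbor requires nearly a bit for every neighbor.

*Proof of (b).* Let $B=\lceil\Delta/\gamma\rceil$ and $M=(\mathbb Z/2)^B$. Source $s_i$ writes $\ell_i$ in coordinate $i\bmod B$, targets send zero, and $t_i$ reads that coordinate. An error requires an edge from $t_i$ to one of at most $n/B$ other sources. This has probability at most $pn/B\le\gamma$. ∎

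*Proof idea for (a).* The neighborhood of a pair is a random tree. If a child barely hears its parent, then its reply contains a component that does not depend on the parent. These components form noise that keeps the parent from hearing any one further neighbor. Induction on the layers makes this circular reasoning valid. See Appendix A.3. ∎

## 3 Connectivity Does Not Predict Interference

**Cuts and symmetry.** With high probability, the uniformly random graph has Cheeger constant of order $N$ and spectral gap $1-o(1)$, and color refinement distinguishes all its nodes [21]. Theorem 1 applies nonetheless.

**Monotone measures.** On the matching alone, one bit solves the One-Radius problem. Under the assumptions of Theorem 2(a), adding random edges raises the cost to at least order $\Delta/(L\log\Delta)$. Distance, effective resistance, cut size and the unnormalized Cheeger constant can only improve when edges are added, so none of them can predict this effect. In particular, random rewiring with untyped edges can create oversquashing.

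**Vanishing gradients.** Both theorems concern what a network can represent. No choice of initialization, activation or optimizer avoids them.

## 4 Virtual Nodes and Attention

The exponentially small probability in Theorem 1 makes it robust to global side information.

**Corollary 3.** *In the setting of Theorem 1, give all nodes a common string of $\lfloor\gamma^2n/8\rfloor$ bits that depends arbitrarily on the graph and the labels. Then accuracy $1/2+\gamma$ is reached with probability at most $e^{-\gamma^2n/8}$.*

*Proof.* Fixing the string gives an isotropic MPNN. Take a union bound over all strings. ∎

The string can hold the states of all virtual nodes in all layers, however they are written and read. This includes the addressable memories of [8]. It can also hold network weights fitted to the instance. The length is optimal up to a constant factor, since $n$ bits can list all the labels.

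Now consider softmax dot-product attention restricted to the edges of the graph, again with arbitrary node updates.

**Proposition 4.** *One such layer of dimension $O(\log N)$ solves the One-Radius problem exactly. For fixed $\gamma>0$ and large $N$, two layers of dimension $O(\log N)$ have expected accuracy at least $1-\gamma$ on the Random Two-Radius problem.*

*Proof.* Give the nodes distinct keys $k_u\in\{\pm1\}^d$, where $d=\lceil\log_2N\rceil$, and append each key to the node's value. To query $u$, use the vector $2(\log N)k_u$. If $u$ is a neighbor, the other neighbors get total weight at most $N^{-3}$, so rounding recovers the key and the binary value of $u$. The returned key then has inner product greater than $d-1$ with $k_u$. If $u$ is not a neighbor, this inner product is at most $d-1$, so the failure is detected.

In the One-Radius problem, $t_i$ queries $s_i$. In the second problem, use $r=\lceil\log_{4/3}(1/\gamma)\rceil$ heads and indices modulo $n$. First $t_j$ queries $s_{j-1},\dots,s_{j-r}$. Then $t_i$ queries $t_{i+1},\dots,t_{i+r}$. It learns $\ell_i$ unless all $r$ edge-disjoint paths $s_i,t_{i+j},t_i$ are absent, which has probability $(3/4)^r\le\gamma$. ∎

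Precision of $O(\log N)$ bits suffices for this construction.

## 5 Conclusion

For finite-precision isotropic MPNNs, short-range oversquashing occurs on typical graphs, and already at radius one. Its cause there is interference, which is distinct from bottlenecks and from vanishing gradients. Added edges can make it worse, while attention along existing edges removes it in our two problems.

We do not know the optimal exponent at unbounded depth, and we do not expect those of Theorem 1 to be sharp. Our results do not cover infinite precision, non-associative aggregation, or graph-dependent positional encodings beyond the side information of Corollary 3.

## A Proofs

Throughout, $M$ is a commutative monoid with $|M|\le2^B$. We write $*$ for convolution on $M$, $|\mu|$ for the mass of a measure, $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

### A.1 Four Lemmas on Random Sums

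Let $Z$ have law $Q$, and let $Q_x$ be the law of $Z+x$. We say that $Z$ *$(\varepsilon,\eta)$-absorbs* $x$ if
$$
\sum_y\big(|Q_x(y)-Q(y)|-\varepsilon Q(y)\big)_+\le\eta. \tag{2}
$$
In that case every $\phi:M\to[0,1]$ satisfies
$$
|\mathbb E\phi(Z+x)-\mathbb E\phi(Z)|\le\varepsilon\,\mathbb E\phi(Z)+\eta. \tag{3}
$$
The summand in (2) is subadditive and positively homogeneous in $(Q_x(y),Q(y))$. Hence the sum is convex in the pair of laws, and does not increase when the same random map is applied to both.

**Lemma 5.** *Let $Z_1,\dots,Z_K$ be independent, with $d_{TV}(Z_i+x,Z_i)\le1/2$ for all $i$. For $0<\varepsilon\le1$, their sum $(\varepsilon,\,4e^{-\varepsilon^2K/512})$-absorbs $x$.*

*Proof.* Let $P$ be the law of $Z_i$. The measure $\sigma(z)=P(z)\min\{1,P(z+x)/P_x(z+x)\}$ satisfies $\sigma\le P$ and $\sigma*\delta_x=\min(P,P_x)$. Its mass is therefore at least $1/2$. After scaling it to mass $1/4$, we have $\sigma+\sigma*\delta_x\le P$. So with probability $1/2$ we may generate $Z_i$ as $Z_i'+bx$, where $b$ is a fair bit independent of $Z_i'$.

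Condition on the set of indices generated in this way. Its size $k$ has law $\mathrm{Bin}(K,1/2)$. The sum equals $Wx$ plus an independent term, where $W\sim\mathrm{Bin}(k,1/2)$. It thus suffices to bound (2) for the laws of $W+1$ and $W$.

Their ratio at $j$ is $j/(k-j+1)$. If $\varepsilon k\ge16$, this is within $\varepsilon$ of $1$ whenever $|j-k/2|\le\varepsilon k/8$. By Hoeffding's inequality, the other values of $j$ contribute at most $4e^{-\varepsilon^2k/128}$. If $\varepsilon k<16$, this bound exceeds $2$ and holds trivially. Finally, $\mathbb Ee^{-\varepsilon^2k/128}\le e^{-\varepsilon^2K/512}$. ∎

**Lemma 6.** *Let $p\le1/2$, $\Delta=pN\ge2$ and $B\ge1$. Let $x_v\in M$ for $v$ in a set $W$ of size at most $N$. For $R\subseteq W$ put $Z_R=\sum_{w\in R}a_wx_w$, where the $a_w$ are independent $\mathrm{Bernoulli}(p)$. There is a set $R$ of size $O(B\log\Delta/p)$ such that $d_{TV}(Z_R+x_v,Z_R)\le1/2$ for all $v\in W\setminus R$.*

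*Proof.* Call $v\notin R$ *loud for $R$* if the inequality fails. By independence, every set $R'$ satisfies
$$
\sum_{v\in R'}\mathsf I(a_v;Z_{R'})\le\mathsf H(Z_{R'})\le B\log2 .
$$
If $v$ is loud for $R'\setminus\{v\}$, Pinsker's inequality gives $\mathsf I(a_v;Z_{R'})\ge2p(1-p)/4\ge p/4$. So $R'$ contains at most $3B/p$ such elements.

Let $r=\lceil6B/p\rceil$. If $|W|>r$, choose a uniform $r$-subset $R$ and a uniform $v\in W\setminus R$. Given $R\cup\{v\}$, the element $v$ is uniform in it, so it is loud for $R$ with probability at most $1/2$. Hence some $r$-subset leaves at most half of $W$ loud.

Repeat this on the loud elements. Within $\lceil\log_2\Delta\rceil$ rounds at most $r$ remain. Take these together with all the chosen subsets. This works because adding an independent summand cannot increase total variation distance. ∎

The next lemma says that randomly deleting and duplicating summands costs only a factor $|M|$, however many summands there are.

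**Lemma 7.** *Let $\lambda_1,\dots,\lambda_q$ be finite nonnegative measures on $M$, and let $m_1,\dots,m_q$ be independent $\mathrm{Bin}(2,1/2)$. For every $z\in M$,*
$$
(\lambda_1*\dots*\lambda_q)(z)\le|M|\;\mathbb E\,(\lambda_1^{*m_1}*\dots*\lambda_q^{*m_q})(z).
$$

*Proof.* Write $\Lambda(\mathbf m)$ for the convolution on the right, evaluated at $z$, and assume $\Lambda(\mathbf 1)>0$. Draw tuples $x,x'$ independently from the weights $\prod_i\lambda_i(x_i)$, conditioned on having sum $z$. Draw independent uniform subsets $J,J'\subseteq[q]$. The sums $\sum_Jx_i$ and $\sum_{J'}x_i'$ are independent and identically distributed, so they coincide with probability at least $1/|M|$. Let $\theta$ be the probability that they coincide given $J,J'$.

When they coincide, exchange $(x_i)_{i\in J}$ and $(x_i')_{i\in J'}$. This gives two tuples with sum $z$, whose multiplicities are $\mathbf m=1_{J^c}+1_{J'}$ and $\mathbf 2-\mathbf m$. For fixed $J,J'$ the exchange is injective and preserves the product of the weights. Hence $\theta\Lambda(\mathbf 1)^2\le\Lambda(\mathbf m)\Lambda(\mathbf 2-\mathbf m)$, and
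$$
\theta\Lambda(\mathbf 1)\le\sqrt\theta\,\Lambda(\mathbf 1)\le\tfrac12\big(\Lambda(\mathbf m)+\Lambda(\mathbf 2-\mathbf m)\big).
$$
Now average over $J,J'$. Both $\mathbf m$ and $\mathbf 2-\mathbf m$ have the required law. ∎

Let $\Sigma(\mu)$ denote the sum of the points of a Poisson process on $M$ with intensity $\mu$.

**Lemma 8.** *Let $M$ be a group, $\nu$ a probability measure on it, and $\lambda>0$. There is a measure $\mu\le\lambda\nu$ with $|\mu|\ge\lambda-2B$ such that $d_{TV}(\Sigma(\mu)+x,\Sigma(\mu))\le1/2$ for every $x$ in the support of $\mu$.*

*Proof.* Minimize $\mathsf H(\Sigma(\mu))-|\mu|/2$ over $0\le\mu\le\lambda\nu$. Comparison with $\lambda\nu$ gives $|\mu|\ge\lambda-2B$.

Let $P$ be the law of $\Sigma(\mu)$, and suppose $\mu(x)>0$. The support of $P$ is the subgroup generated by the support of $\mu$, so it is unaffected by small changes of $\mu(x)$. We have $\partial P/\partial\mu(x)=P_x-P$ and $\mathsf H(P_x)=\mathsf H(P)$. The derivative of the entropy is therefore
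$$
-\sum_y(P_x-P)(y)\log P(y)=\mathrm{KL}(P_x\|P).
$$
Decreasing $\mu(x)$ cannot lower the objective, so this is at most $1/2$. Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

**Parameters.** We may assume equality in (1), since a budget is only an upper bound. Put $\kappa=\gamma^2/16$. A branching process with offspring law $\mathrm{Bin}(2,1/2)$ is critical, so we can fix $\tau$ such that it survives $\tau$ generations with probability at most $\gamma/2$. Set
$$
q=\Big\lceil\frac{2^{\tau+2}B}{\kappa}\Big\rceil,\quad
\varepsilon=\varepsilon_0\min\{1,(Np^2B^2)^{-1/3}\},\quad
\eta=\frac{\varepsilon^42^{-B}}7,\quad
K=\Big\lceil\frac{512}{\varepsilon^2}\log\frac4\eta\Big\rceil .
$$
We choose $\varepsilon_0$ small, then $c$ small, then $\Delta_0$ large. Implied constants may depend on $\gamma$ and $d_0$ only. We then have $B\ge\log\Delta$, $q\le n$ and $K=O(B/\varepsilon^2)$. Substitution gives
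$$
qp\varepsilon=O(\varepsilon_0),\qquad
\delta:=q^2p\varepsilon+2^\tau Np^2q^3\varepsilon^3=O(\varepsilon_0B),\qquad
\frac{KB^2\log\Delta}{\Delta}=O\Big(\frac{c^3}{\varepsilon_0^2}\Big). \tag{4}
$$

**Step 1: certificates.** Consider any run, with messages $(x_v)$. Apply Lemma 6 successively $3K$ times, each time to the nodes not yet chosen. Merge the resulting sets, $K$ at a time, into $R_1,R_2,R_3$. Let $R$ consist of these three sets and their neighbors in $G_0$. The *certificate* of the run consists of $R_1,R_2,R_3$ and the messages $(x_w)_{w\in R}$.

Let $\mathcal X\subseteq M$ be the set of elements that are $(\varepsilon,\eta)$-absorbed by each of $Z_{R_1},Z_{R_2},Z_{R_3}$. It depends only on the certificate. By Lemma 5, $x_v\in\mathcal X$ for all $v\notin R$.

We have $|R|\le\rho N$, where $\rho=O(KB\log\Delta/\Delta)$. There are at most $(4e2^B/\rho)^{\rho N}$ certificates. By (4), taking $c$ small makes $\rho B$ as small as we like. We may thus assume that $|R|\le\gamma n/4$ and that there are at most $e^{\kappa n}$ certificates.

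**Step 2: a noisy network.** Fix the labels and a certificate. We do not condition on the run having this certificate. For $v\notin R$, let $Z_v$ be the sum of the certified messages over the neighbors of $v$ in $R$. These variables are independent of each other and of the edges outside $R$. Each is a sum of independent copies of $Z_{R_1},Z_{R_2},Z_{R_3}$ and one further independent term. Define
$$
k_v(y\mid z)=\Pr[Z_v+z=y]+\varepsilon2^{-B},
$$
and write $\partial_x\phi(z)=\phi(z+x)-\phi(z)$. We claim that for $1\le j\le3$, for $x_1,\dots,x_j\in\mathcal X$ and for all $y,z$,
$$
|\partial_{x_1}\cdots\partial_{x_j}k_v(y\mid z)|\le\varepsilon^jk_v(y\mid z),\qquad
\partial_{x_1}\cdots\partial_{x_j}\log k_v(y\mid z)=O(\varepsilon^j). \tag{5}
$$
For the first bound, apply $\partial_{x_i}$ to the law $Q_i$ of $Z_{R_i}$. By (2), $|Q_i*\delta_{x_i}-Q_i|$ is at most $\varepsilon Q_i$ plus a measure of mass at most $\eta$. Expanding the convolution gives the bound $\varepsilon^j\Pr[Z_v+z=y]+7\eta$, which suffices.

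For the second bound, interpolate the $2^j$ values of $k_v$ by a multilinear function $P$ on $[0,1]^j$. These values are within a constant factor of each other, so a mixed derivative of $P$ of order $i$ is $O(\varepsilon^iP)$. The mixed derivative of $\log P$ of order $j$ is then $O(\varepsilon^j)$. Integrate it over the cube.

Let $\mathbf m$ assign a nonnegative integer to each source outside $R$. Let $U_{\mathbf m}$ consist of the targets outside $R$ and $m_s$ copies of each such source $s$. Copies inherit $f_s$ and $k_s$. Let $A$ be the adjacency matrix of an Erdős–Rényi graph on $U_{\mathbf m}$ with edge probability $p$. For a list $\mathbf y$ of views of the targets outside $R$, define
$$
F_{\mathbf m}(\mathbf y)=\sum_{\text{views of the copies}}\mathbb E_A\prod_{v\in U_{\mathbf m}}1[x_v\in\mathcal X]\;k_v\Big(y_v\,\Big|\,\sum_uA_{uv}x_u\Big),\qquad x_v=f_v(y_v).
$$

Suppose the true run has our certificate. Then each $v\notin R$ has $x_v\in\mathcal X$, and $y_v$ equals $Z_v$ plus the messages of its neighbors outside $R$. By (5), each of the at most $d_0N/2$ base edges outside $R$ increases the product above by a factor of at most $(1+\varepsilon)^2$. Therefore
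$$
\Pr[\text{the run has this certificate and target views }\mathbf y]\le(1+\varepsilon)^{d_0N}F_{\mathbf 1}(\mathbf y). \tag{6}
$$
We also have
$$
\sum_{\mathbf y}F_{\mathbf m}(\mathbf y)\le(1+\varepsilon)^{|U_{\mathbf m}|}. \tag{7}
$$
To see this, drop the indicators and expand according to the set $W$ of nodes that use the constant term of $k_v$. Their views can be chosen in at most $2^{B|W|}$ ways. Given these views, $A$ and the noises, causality leaves exactly one solution for the other views. So $W$ contributes at most $\varepsilon^{|W|}$.

**Step 3: cloning.** Suppose $|U_{\mathbf m}|\le2^\tau N$, and choose a group of at most $q$ copies. Let $\mathbf m'$ result from replacing each member independently by $\mathrm{Bin}(2,1/2)$ copies. We claim that
$$
F_{\mathbf m}(\mathbf y)\le e^{2B}\,\mathbb EF_{\mathbf m'}(\mathbf y). \tag{8}
$$

Let $u$ range over the nodes outside the group. Fix their views, with all $x_u\in\mathcal X$, and the edges among them. It suffices to prove (8) for each such choice. Let $\psi_u(z)$ be the factor $k_u$ when the group contributes $z$ to the sum at $u$, and put $h_u(z)=\log(\psi_u(z)/\psi_u(0))$.

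Consider any group $I$ of at most $2q$ copies, with views $y_i$ and messages $x_i\in\mathcal X$. Write $x_J=\sum_{i\in J}x_i$, and let $J_u\subseteq I$ be the random set of members adjacent to $u$. We must estimate
$$
\Omega=\mathbb E\prod_u\psi_u(x_{J_u})\prod_{i\in I}k_i\Big(y_i\,\Big|\,\sum_uA_{iu}x_u+\sum_{j\in I}A_{ij}x_j\Big).
$$
By (5), an edge inside $I$ changes the product by a factor $1+O(\varepsilon)$. Averaging over these edges shows that deleting them changes $\Omega$ by a factor $e^{O(q^2p\varepsilon)}$.

Put $\Xi_u(J)=h_u(x_J)-\sum_{i\in J}h_u(x_i)$. Telescoping with (5) gives
$$
\Xi_u(J)=O\Big(\min\Big\{\varepsilon|J|,\ \varepsilon^2\tbinom{|J|}2\Big\}\Big),\qquad
\Xi_u(J)=\sum_{\{i,j\}\subseteq J}\Xi_u(\{i,j\})+O\Big(\varepsilon^3\tbinom{|J|}3\Big). \tag{9}
$$
Reweight the law of the row $(A_{iu})_u$ by
$$
k_i\Big(y_i\,\Big|\,\sum_uA_{iu}x_u\Big)\exp\Big(\sum_uA_{iu}h_u(x_i)\Big).
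$$
Let $\pi_i$ be the resulting probability law and $w_i(y_i)$ its normalizing constant. With $\pi=\bigotimes_i\pi_i$,
$$
\Omega=e^{O(q^2p\varepsilon)}\prod_u\psi_u(0)\prod_iw_i(y_i)\;\mathbb E_\pi\exp\sum_u\Xi_u(J_u).
$$

Flipping one entry changes the weight of a row by a factor $1+O(\varepsilon)$. Reveal the sets $J_u$ one at a time under $\pi$. Given the past, the members of $I$ then belong to $J_u$ independently, each with probability $p(1+O(\varepsilon))$. Apply the second part of (9) to $J_u$ and to $I$. Conditionally on the past, this gives
$$
\mathbb E\,\Xi_u(J_u)=p^2\,\Xi_u(I)+O(p^2q^3\varepsilon^3).
$$
The first part of (9), together with $qp\varepsilon\le1$, gives
$$
0\le\mathbb E\big[e^{\Xi_u(J_u)}-1-\Xi_u(J_u)\big]
\le O(q\varepsilon^3)\,\mathbb E\Big[\tbinom{|J_u|}2e^{O(\varepsilon|J_u|)}\Big]=O(p^2q^3\varepsilon^3).
$$
Since $\mathbb E\,\Xi\le\log\mathbb Ee^\Xi\le\mathbb Ee^\Xi-1$, the conditional value of $\log\mathbb Ee^{\Xi_u(J_u)}$ is $p^2\Xi_u(I)+O(p^2q^3\varepsilon^3)$, whatever the past. Multiplying over $u$ yields
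$$
\Omega=e^{O(\delta)}\,C(x_I)\prod_{i\in I}\tilde w_i(y_i),
$$
where
$$
C(z)=\prod_u\psi_u(0)e^{p^2h_u(z)},\qquad \tilde w_i(y)=w_i(y)\,e^{-p^2\sum_uh_u(f_i(y))}.
$$
The function $C$ does not depend on the group, and $\tilde w_i$ does not depend on the other members.

For $x\in\mathcal X$ put $\lambda_i(x)=\sum_{y:f_i(y)=x}\tilde w_i(y)$, and let $\lambda_i$ vanish elsewhere. Summing $\Omega$ over the views of the group gives
$$
e^{O(\delta)}\sum_zC(z)\,\big(\mathop{*}_{i\in I}\lambda_i\big)(z).
$$
This holds both for the original group and for each of its replacements. Lemma 7 now proves (8), because $2^Be^{O(\delta)}\le e^{2B}$ by (4).

**Step 4: conclusion.** Split the current copies into groups of size $q$, with possibly one smaller group, and apply (8) to each in turn. Repeat for $\tau$ generations. There are at most $2^{\tau+1}n/q$ applications, so
$$
F_{\mathbf 1}(\mathbf y)\le e^{\kappa n}\,\mathbb EF_{\mathbf m}(\mathbf y). \tag{10}
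$$
Here the $m_s$ are independent of each other and of the labels, and $\Pr[m_s>0]\le\gamma/2$.

Call $\mathbf y$ *good* if it yields correct predictions for at least $(1/2+3\gamma/4)n$ pairs disjoint from $R$. A run with our certificate and accuracy at least $1/2+\gamma$ has good views.

The measure $F_{\mathbf m}$ does not depend on the labels of sources with $m_s=0$. For every $\mathbf y$, these labels agree with the predictions independently with probability $1/2$. Count all pairs with $m_s>0$ as correct. Averaging over $\mathbf m$ and the labels, we obtain from (7) and Hoeffding's inequality that
$$
\mathbb E\sum_{\mathbf y\text{ good}}F_{\mathbf m}(\mathbf y)
\le(1+\varepsilon)^{2^\tau N}\Pr\Big[\mathrm{Bin}\big(n,\tfrac12+\tfrac\gamma4\big)\ge\big(\tfrac12+\tfrac{3\gamma}4\big)n\Big]
\le(1+\varepsilon)^{2^\tau N}e^{-\gamma^2n/2}.
$$
For small $\varepsilon_0$ we have $(1+\varepsilon)^{(d_0+2^\tau)N}\le e^{\kappa n}$. Combine this with (6) and (10), and sum over certificates. The probability of reaching accuracy $1/2+\gamma$ is at most $e^{3\kappa n-\gamma^2n/2}\le e^{-\gamma^2n/4}$. ∎

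### A.3 Proof of Theorem 2(a)

**Step 1: passing to a tree.** Start from a pair $s,t$ with a uniform identifier and label, joined by an edge. Give each node $\mathrm{Poisson}(\Delta)$ children. Each child is an independent uniform element of $V$ and comes attached to its own partner, with a fresh label for the new pair. Continue from both members of every pair.

Explore $L$ generations of the true graph from a uniform pair. Replacing an edge indicator by a $\mathrm{Poisson}(p)$ count costs at most $p^2$ in total variation. This amounts to $\Delta^2/N$ per explored node, and the expected number of explored nodes is $O((2\Delta)^{L-1})$. The exploration then agrees with the tree unless two pairs in the tree have the same identifier. The number of pairs in these generations has second moment $O((2\Delta)^{2L})$, and their identifiers are independent and uniform. The total coupling error is thus $O((2\Delta)^{2L}/N)$, and we work on the tree from now on.

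Feed a fixed $x\in M$ to a child in place of its parent's message, and let $g(x)$ be the child's message. These causal *responses* $g$ are independent and identically distributed across children. Let $\nu_x$ be the law of $g(x)$. Then $\nu=\nu_0$ is the average of the laws of $x_s$ and $x_t$ at the root.

For a causal map $f$, let $P_f(\cdot\mid x)$ be the law of the solution of $y=x+\sum_ig_i(f(y))$, with $\mathrm{Poisson}(\Delta)$ independent responses. Uniqueness of the solution gives
$$
P_f(y\mid x)=\Pr\big[x+\Sigma(\Delta\nu_{f(y)})=y\big]. \tag{11}
$$
A node together with its partner's branch acts as a random causal map $\mathbf f$, independent of the node's own children. Hence
$$
\nu_x(E)=\mathbb E\,P_{\mathbf f}\big(\{y:\mathbf f(y)\in E\}\mid x\big). \tag{12}
$$
Both identities also hold after truncation to the first $j$ layers.

**Step 2: the noise.** Put $\varepsilon=\gamma/8$. Choose $K=O_\gamma(L\log\Delta)$ so that $\eta=4e^{-\varepsilon^2K/512}$ satisfies $(16\Delta)^L\eta\le\gamma/8$. Apply Lemma 8 with $\lambda=\Delta/(2K)$, and let $\mu$ be $K$ times the resulting measure. Let $\mathcal X$ be its support. Then
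$$
\mu\le\Delta\nu/2,\qquad\nu(\mathcal X)\ge1-4BK/\Delta .
$$
In particular, $\mathcal X$ is nonempty when $c$ is small. By Lemma 5, $Z=\Sigma(\mu)$ $(\varepsilon,\eta)$-absorbs every element of $\mathcal X$.

Define $\Pi:M\to\mathcal X$ as follows. Keep the longest prefix of $x$ that extends to an element of $\mathcal X$, and complete it by a fixed rule. If $f$ is causal, so is $\Pi\circ f$.

The measure of a prefix will mean the measure of the set of its extensions. Call a prefix $z$ *bad for $X\in\mathcal X$* if $\mu(z)>\Delta\nu_X(z)$. Let $e_j$ be the maximum, over $X\in\mathcal X$, of the $\mu$-mass of the length-$j$ prefixes that are bad for $X$. A first message does not depend on the parent, so $e_1=0$.

Let $\beta_j\ge0$ be the least number such that
$$
|P_f(E\mid x)-P_f(E\mid0)|\le\varepsilon P_f(E\mid0)+\beta_j \tag{13}
$$
for all causal $f:M\to\mathcal X$, all $x\in\mathcal X$, and all events $E$ determined by the first $j$ coordinates.

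**Step 3: $\beta_j\le6e_j+4\Delta\eta$.** Truncate everything to $j$ layers. Put $\sigma_X=\Delta\nu_X-\mu$, a signed measure of total mass $\Delta'=\Delta-|\mu|>0$. Its value on a prefix of length $i$ depends only on the first $i-1$ coordinates of $X$.

We can therefore define a random causal map $g'$ by extending the current prefix $z$ of $g'(X)$ by $a$ with probability proportional to $\sigma_X(za)_+$. We use one independent uniform variable per layer, shared by all $X$. Since $\sum_a\sigma_X(za)_+\ge\sigma_X(z)$, induction on the length gives
$$
\mu'_X(z):=\Delta'\Pr[g'(X)\text{ begins with }z]\le\sigma_X(z)_+ .
$$
Thus $\mu+\mu'_X$ has mass $\Delta$. It is at most $\Delta\nu_X$ away from bad points, and $\mu'_X$ vanishes on bad points.

Fix a causal $f:M\to\mathcal X$. Let $\Phi(\zeta)$ solve $y=\zeta+\sum_ig'_i(f(y))$, with $\mathrm{Poisson}(\Delta')$ independent copies of $g'$. The random map $\Phi$ is independent of $Z$. Let $x\in\mathcal X\cup\{0\}$ and $\tilde y=\Phi(Z+x)$. Let $\mathcal B$ be the event that some point of the Poisson process defining $Z$ is bad for $f(\tilde y)$.

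For fixed $y$, the event $\tilde y=y$ says that $x$ and the points of a Poisson process of intensity $\mu+\mu'_{f(y)}$ sum to $y$. A configuration without bad points is at least as likely under the intensity $\Delta\nu_{f(y)}$, because the total masses agree. By (11),
$$
\Pr[\tilde y=y,\ \mathcal B^c]\le P_f(y\mid x).
$$
The law of $\tilde y$ is therefore within $\Pr[\mathcal B]$ of $P_f(\cdot\mid x)$ in total variation.

The Mecke formula [20, Theorem 4.1] states that a Poisson process $\mathcal P$ of intensity $\mu$ satisfies $\mathbb E\sum_{z\in\mathcal P}\phi(z,\mathcal P)=\sum_z\mu(z)\,\mathbb E\phi(z,\mathcal P+\delta_z)$ for $\phi\ge0$. Combining it with (3) gives
$$
\begin{aligned}
\Pr[\mathcal B]&\le\sum_z\mu(z)\Pr\big[z\text{ is bad for }f(\Phi(Z+z+x))\big]\\
&\le\sum_z\mu(z)\Big(2\Pr\big[z\text{ is bad for }f(\Phi(Z+x))\big]+\eta\Big)\le2e_j+\Delta\eta .
\end{aligned}
$$
Finally, compare $\Phi(Z+x)$ with $\Phi(Z)$ using (3). This gives $\beta_j\le3(2e_j+\Delta\eta)+\eta$, as required.

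**Step 4: $e_{j+1}\le2\Delta\beta_j$.** Fix $x\in\mathcal X$, and let $E'$ be the set of length-$(j+1)$ prefixes that are bad for $x$. They have positive $\mu$-mass, so they extend to elements of $\mathcal X$.

For a causal $f$, the event $E=\{y:f(y)\text{ has a prefix in }E'\}$ is determined by the first $j$ coordinates. On $E$, the maps $f$ and $\Pi\circ f$ agree in their first $j+1$ coordinates. By (11), $P_f(E\mid\cdot)=P_{\Pi\circ f}(E\mid\cdot)$. Now (12) and (13) give
$$
(1-\varepsilon)\nu(E')-\beta_j\le\nu_x(E')\le\mu(E')/\Delta\le\nu(E')/2 .
$$
Hence $\nu(E')\le4\beta_j$ and $\mu(E')\le2\Delta\beta_j$.

Steps 3 and 4 together imply $\beta_L\le(16\Delta)^L\eta\le\gamma/8$.

**Step 5: the root pair.** At the root, replace $f_s,f_t$ by $\hat f_s=\Pi\circ f_s$ and $\hat f_t=\Pi\circ f_t$. The run changes only if $x_s\notin\mathcal X$ or $x_t\notin\mathcal X$, which has probability at most $8BK/\Delta$.

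Given the identifier and the label, the modified views have joint law
$$
P_{\hat f_s}\big(y_s\mid\hat f_t(y_t)\big)\;P_{\hat f_t}\big(y_t\mid\hat f_s(y_s)\big).
$$
For nonnegative numbers, $(ab-a'b')_+\le b(a-a')_++a(b-b')_+$. Apply this with $a=P_{\hat f_s}(y_s\mid0)$ and $b=P_{\hat f_t}(y_t\mid0)$, and with $a',b'$ the two factors above. Summing and using (13) shows that the joint law is within $2(\varepsilon+\beta_L)\le\gamma/2$ of the product law $ab$ in total variation. Under the product law, the target's view does not depend on the label.

The expected accuracy is therefore at most
$$
\frac12+\frac\gamma2+\frac{8BK}{\Delta}+O\Big(\frac{(2\Delta)^{2L}}N\Big),
$$
which is at most $1/2+\gamma$ when $c$ is small enough. ∎
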